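\documentclass[12pt,a4paper,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\E}{\mathbb E}
\newcommand{\bE}{\mathbf E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf 1}

\title[The threshold for propagation of chaos in the Hopfield model]{The sharp threshold for increasing propagation of chaos in the Hopfield model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how many spins are asymptotically independent in the Hopfield model with $N$ sites and $M$ patterns. For fixed $\beta$ in the paramagnetic phase $\beta(1+\sqrt{M/N})<1$, the law of $k$ spins approaches the uniform law in total variation if and only if $k\sqrt M/N\to0$. The sufficient conditions known before were $kM/N\to0$ and, for $M$ proportional to $N$, $k=o(\sqrt N)$. For $M\to\infty$ we compute the limiting distance at the threshold, and we allow $\beta$ to depend on $N$. If moreover $M=o(N)$, we show that the threshold drops to $\sqrt{N/M}$ when $\beta\le1$ lies beyond the boundary of that phase, in particular at $\beta=1$, and we again compute the limit. All limits are in probability with respect to the patterns.
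\end{abstract}

\subjclass[2020]{Primary: 82B44; Secondary: 82B20, 60F05}
\keywords{Hopfield model, propagation of chaos, total variation distance, paramagnetic phase, critical temperature}

\maketitle

\section{Introduction}

A mean-field system is chaotic if any fixed number of its particles become independent as the system size $N$ grows. The notion comes from Kac's work on kinetic theory \cite{Kac}. For Gibbs measures, Ben Arous and Zeitouni \cite{BAZ} let the number $k$ of observed particles grow with $N$, and called the resulting property \emph{increasing} propagation of chaos. This raises the question of the largest admissible $k$. In the Curie--Weiss model the answer is $k=o(N)$ at high temperature \cite{JKLM} and $k=o(\sqrt N)$ at the critical temperature \cite{GLS}. In the Sherrington--Kirkpatrick model at high temperature, Talagrand proved chaos for $k=o(\sqrt N)$; see the account in \cite[Section 1.3]{GMP}. Criteria for general non-exchangeable measures are given in \cite{AL}.

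The Hopfield model \cite{PF,Hop} lies between these two models, its position being set by the number $M$ of patterns. Its paramagnetic phase is $\beta(1+\sqrt{M/N})<1$, see \cite{AGS,Tal98}. Increasing propagation of chaos in this model was taken up by L\"owe \cite{Lowe}. His main theorem gives chaos for $\beta<1$ under the condition $kM/N\to0$. He also obtains breakdown for $k$ proportional to $N$ when $M\to\infty$ and $M=o(\sqrt N)$, and asks whether the last restriction can be relaxed. At $\beta=1$ he finds the threshold $\sqrt N$ for fixed $M$.

Genovese, Mikulincer and Piana \cite[Proposition 1.4]{GMP} then proved chaos for $k=o(\sqrt N)$ in the paramagnetic phase with $M$ proportional to $N$. They give a criterion for failure in the $\chi^2$ distance, which does not imply failure in total variation. They leave open whether $\sqrt N$ is the true threshold, and for which numbers of patterns the threshold is that of the Curie--Weiss model.

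We answer these questions. At fixed temperature the threshold is $N/\sqrt M$ in the whole paramagnetic phase. Thus it is of order $N$ only for bounded $M$, and of order $\sqrt N$ only for $M$ of order $N$. For $M\to\infty$ we find the exact limit of the total variation distance. We also treat $\beta=1$, and a window of temperatures next to it, for all $M\to\infty$ with $M=o(N)$. There both the threshold and the limit are different.

\subsection{The Model}
Let $\xi_i^\nu$, $i\le N$, $\nu\le M$, be independent uniform signs, and write $\xi_i=(\xi_i^1,\dots,\xi_i^M)$. The Gibbs measure on $\{-1,+1\}^N$ at inverse temperature $\beta>0$ is
\[
\mu_N(\sigma)=\frac1{Z_N}\exp\Big(\frac{\beta}{2N}\Big\|\sum_{i=1}^N\sigma_i\xi_i\Big\|^2\Big).
\]
Let $\mu_N^{(k)}$ be the law of $\sigma_{1:k}=(\sigma_1,\dots,\sigma_k)$ under $\mu_N$, and let $\pi$ be the uniform law on $\{-1,+1\}$. We study the random quantities
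\[
d_N(k)=\TV\big(\mu_N^{(k)},\pi^{\otimes k}\big),\qquad L_N=\frac{d\mu_N^{(k)}}{d\pi^{\otimes k}} .
\]
The parameters $M$, $\beta$ and $k\le N$ may all depend on $N$. For $\beta<1$ we put $\tau^2=\beta/(1-\beta)$. The paramagnetic condition is then equivalent to $\tau^4M/N<1$.

\subsection{Statement of the results}
Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{thm:high}
Let $M\to\infty$ and $\beta=\beta_N\in(0,1)$. Suppose that
\[
a_N:=\frac{\tau^4M}{N}\longrightarrow a\in[0,1),\qquad
b_N:=\frac{\tau^4Mk^2}{N^2}\longrightarrow b\in[0,\infty].
\]
Then, in probability,
\[
d_N(k)\longrightarrow2\Phi(s/2)-1,\qquad\text{where }\ s^2=\frac{b}{2(1-a)} .
\]
For $b=\infty$ the limit is $1$. For $b<\infty$, the law of $\log L_N$ under $\pi^{\otimes k}$ converges weakly, in probability, to $\cN(-s^2/2,s^2)$.
\end{theorem}

\begin{corollary}\label{cor:iff}
Fix $\beta\in(0,1)$ and let $M=M(N)\ge1$ be any sequence with $\limsup\beta(1+\sqrt{M/N})<1$. Then
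\[
d_N(k)\to0\ \text{ in probability}\quad\Longleftrightarrow\quad \frac{k\sqrt M}{N}\to0 .
\]
If $k\sqrt M/N\to\infty$, then $d_N(k)\to1$ in probability.
\end{corollary}

\begin{remark}\normalfont
The corollary replaces the condition $kM/N\to0$ of \cite[Theorem 1.1]{Lowe} by the optimal one. It also removes the restriction $M=o(\sqrt N)$ from \cite[Theorem 1.2]{Lowe}. For $M/N\to\alpha>0$ it shows that the range $k=o(\sqrt N)$ of \cite{GMP} cannot be enlarged. Theorem \ref{thm:high} covers in addition sequences with $\beta_N\to1$, and sequences with $M/N\to\infty$ and $\beta_N\to0$.
\end{remark}

For the second theorem, put
\[
D(x)=\TV\Big(\tfrac12\cN(\sqrt x,1)+\tfrac12\cN(-\sqrt x,1),\ \cN(0,1)\Big),\qquad x\ge0 .
\]
Then $D(0)=0$, $0<D(x)<1$ for $x>0$, and $D(x)\to D(\infty):=1$ as $x\to\infty$.

\begin{theorem}\label{thm:crit}
Let $M\to\infty$, $M/N\to0$ and $\beta=\beta_N\in(0,1]$. Suppose that
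\[
\kappa_N:=\frac{1-\beta}{\beta}\sqrt{\frac NM}\longrightarrow\kappa\in[0,1),\qquad
k\sqrt{\frac MN}\longrightarrow c\in[0,\infty].
\]
Then $d_N(k)\to D((1-\kappa)c)$ in probability. In particular, at $\beta=1$ increasing propagation of chaos holds if and only if $k=o(\sqrt{N/M})$.
\end{theorem}

\begin{remark}\normalfont
Since $a_N=\kappa_N^{-2}$, Theorem \ref{thm:high} is the case $\kappa\in(1,\infty]$. For $M\to\infty$ and $M=o(N)$, the two theorems therefore cover all temperatures $\beta_N\le1$ except the borderline $\kappa=1$. The threshold is $\sqrt N$ for $1<\kappa<\infty$ and $\sqrt{N/M}$ for $\kappa<1$. We do not treat $\kappa=1$, nor the region beyond the paramagnetic phase when $M$ is of order $N$.
\end{remark}

\subsection{Outline of the proofs}
As in \cite{Lowe}, the starting point is the Hubbard--Stratonovich transformation.

\medskip
\noindent\textit{Step 1: A second moment in the paramagnetic phase.}
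We write $L_N$ as a ratio of two partition functions, the numerator having $k$ frozen spins. After restricting the norm of the auxiliary field, we compute the limit of its second moment for every $a<1$. Restrictions of this kind are used for spiked random matrices in \cite{PWBM}.

\medskip
\noindent\textit{Step 2: Cycles and paths.}
In the Fourier expansion of the numerator, the second moment is exhausted by disjoint unions of short cycles and of short paths joining frozen spins. The cycles cancel against the denominator, and the paths make $L_N$ log-normal. The cycle expansion is due to Aizenman, Lebowitz and Ruelle \cite{ALR}; see \cite{ST} for the Hopfield free energy and \cite{BM} for spiked matrices. Paths appear in the work of Dey and Wu \cite{DW} on weak external fields. Identifying a limit by matching second moments is the idea of small subgraph conditioning \cite{Jan95}.

\medskip
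\noindent\textit{Step 3: The mixing measure near $\beta=1$.}
For $\kappa<1$ we compare the law of the auxiliary field with a Gaussian measure. This gives its norm, and an upper bound on the overlap of two samples. An integration by parts in the patterns shows that the bound is attained. The picture is that of the spherical spin glass \cite{KTJ}. At $\beta=1$, the corresponding concentration of the squared spin overlap was proved by Talagrand \cite{Tal01} for $M\le N/(\log N)^{11}$. We give an independent argument, valid for all $M\to\infty$ with $M=o(N)$ and all $\kappa<1$.

\medskip
\noindent\textit{Step 4: From overlaps to marginals.}
The overlap structure shows that $k$ spins see a single common Gaussian shift with a random sign. This produces the function $D$.

\section{Preliminaries}

We write $\E$ for expectation over the patterns and $\E_\pi$ for expectation over $\sigma_{1:k}\sim\pi^{\otimes k}$. For a matrix, $\|\cdot\|$ is the operator norm. Constants $C$ do not depend on $N$, and $g,g',g_0,g_1,\dots$ are independent standard normal variables. Note that
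\begin{equation}\label{eq:TV}
d_N(k)=\E_\pi(1-L_N)^+,\qquad\text{and $d_N(k)$ is nondecreasing in $k$.}
\end{equation}

The function $\omega(x)=x^2/2-\log\cosh x$ is even and increasing in $|x|$, and $\omega(x)\sim x^4/12$ at $0$. For some $c_0>0$ and all $x$,
\begin{equation}\label{eq:omega}
c_0\min(x^4,x^2)\le\omega(x)\le\frac{x^4}{12},\qquad
\tanh^4x+(x-\tanh x)^2\le C\omega(x).
\end{equation}

\subsection{Mixture representations}
Let $\langle\cdot\rangle$ denote expectation under the probability measure on $\{-1,+1\}^N\times\R^M$ with density proportional to
\begin{equation}\label{eq:joint}
\exp\Big(-\frac N{2\beta}\|u\|^2+\sum_{i=1}^N\sigma_i\,u\cdot\xi_i\Big),
\end{equation}
and under its powers. Independent samples carry upper indices. Integrating out $u$ gives $\mu_N$. The law $Q_N$ of $u$ has density proportional to $e^{-N\|u\|^2/2\beta}\prod_i\cosh(u\cdot\xi_i)$. Given $u$, the spins are independent with means $h_i=\tanh(u\cdot\xi_i)$. Hence
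\begin{equation}\label{eq:mix}
L_N=\langle L_u\rangle,\qquad L_u(\sigma_{1:k})=\prod_{i\le k}(1+\sigma_ih_i),\qquad
\E_\pi L_u^2\le\exp\Big(\sum_{i\le k}h_i^2\Big).
\end{equation}

For a second representation, let $v_1,\dots,v_M$ be independent copies of $\tanh T$, where $T$ has density proportional to $e^{-Nt^2/2\beta}\cosh^Nt$. Let $\bE$ denote expectation over $v$ and over uniform spins $\sigma_{k+1},\dots,\sigma_N$. Apply $e^{\epsilon t}=(1+\epsilon\tanh t)\cosh t$, $\epsilon=\pm1$, to each factor $\exp(\sigma_i\xi_i^\nu u_\nu)$ in \eqref{eq:joint}. This gives
\begin{equation}\label{eq:ratio}
L_N=\frac{\Lambda}{\E_\pi\Lambda},\qquad
\Lambda(\sigma_{1:k})=\bE\prod_{i\le N}\prod_{\nu\le M}\big(1+v_\nu\sigma_i\xi_i^\nu\big).
\end{equation}
The product is positive and has mean one over the patterns.

\subsection{Control of the auxiliary variables at high temperature}
For $\beta<1$ put $\theta=\tau^2/N$ and $w_\nu=v_\nu/\sqrt\theta$. Then
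\begin{equation}\label{eq:ab}
a_N=\theta^2MN,\qquad b_N=\theta^2Mk^2 .
\end{equation}

\begin{lemma}\label{lem:w}
Under the assumptions of Theorem \ref{thm:high}, $w_1$ converges to $g$ in distribution and with all moments. Moreover $\bE e^{tw_1}\le e^{t^2/2}$ for all $t\in\R$.
\end{lemma}

\begin{proof}
The law of $T/\sqrt\theta$ has density proportional to $\exp(-N\omega(\sqrt\theta x))$ with respect to $\cN(0,1)$. This function is at most $1$, and it tends to $1$ pointwise because $N\theta^2=a_N/M\to0$. As $\theta\to0$, we get convergence of $w_1$ in distribution. The function is also decreasing in $|x|$, so $|w_1|\le|T|/\sqrt\theta$ is stochastically smaller than $|g|$. This gives convergence of moments and, by symmetry, $\bE e^{tw_1}=\bE\cosh(tw_1)\le e^{t^2/2}$.
\end{proof}

\subsection{The sample covariance matrix}
Put
\[
\alpha=\frac MN,\qquad\widehat\Sigma=\frac1N\sum_{i=1}^N\xi_i\xi_i^\top,\qquad
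W=\frac{\widehat\Sigma-I}{\sqrt\alpha},\qquad\lambda=\|\widehat\Sigma\| .
\]
Then $\tr W=0$ and $1\le\lambda\le1+\sqrt\alpha\|W\|$. Let $\varrho$ be the semicircle law on $[-2,2]$, and recall that $\int(2-x)^{-1}\varrho(dx)=1$. The following known facts are used only for Theorem \ref{thm:crit}.

\begin{lemma}\label{lem:RMT}
Let $M\to\infty$ and $M/N\to0$.
\begin{enumerate}
\item The empirical spectral distribution of $W$ converges weakly to $\varrho$, in probability \cite{BY}.
\item The largest eigenvalue of $W$ converges to $2$ in probability \cite{CP}.
\item $\P(\|W\|>C(1+x))\le2e^{-Mx}$ for all $x\ge0$ \cite[Theorem 4.6.1]{Ver}. In particular $\limsup_N\E e^{p\|W\|}<\infty$ for every $p$.
\end{enumerate}
\end{lemma}

\section{Proof of Theorem \ref{thm:high}}

Until Section \ref{sec:conclusion} we assume $b<\infty$. Probabilities and $L^p$ norms refer to the patterns together with independent uniform spins $\sigma_{1:k}$. By \eqref{eq:ab},
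\begin{equation}\label{eq:sizes}
b>0\ \Longrightarrow\ k\to\infty,\qquad\qquad a>0\ \Longrightarrow\ k=O(\sqrt N).
\end{equation}
Set
\[
V=\sum_{\ell\ge2}\frac{a^\ell}{2\ell}+\frac b2\sum_{\ell\ge1}a^{\ell-1}=-\frac12\log(1-a)-\frac a2+s^2 .
\]

\subsection{The truncated second moment}
Fix $\varepsilon>0$ with $(1+\varepsilon)a<1$ and let $\mathcal B=\{\|w\|^2\le(1+\varepsilon)M\}$. Define $\widetilde\Lambda$ by inserting $\one_{\mathcal B}$ under the expectation in \eqref{eq:ratio}. By Lemma \ref{lem:w} and Chebyshev's inequality,
\begin{equation}\label{eq:trunc}
\|\Lambda-\widetilde\Lambda\|_1=\bE\one_{\mathcal B^c}\longrightarrow0 .
\end{equation}

\begin{lemma}\label{lem:second}
$\|\widetilde\Lambda\|_2^2\to e^V$.
\end{lemma}

\begin{proof}
Let $w'$ be an independent copy of $w$, with corresponding event $\mathcal B'$. Let $\epsilon_i=1$ for $i\le k$, let $\epsilon_{k+1},\dots,\epsilon_N$ be independent uniform signs, and put $S=\sum_{i\le N}\epsilon_i$. Averaging over the patterns gives
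\[
\|\widetilde\Lambda\|_2^2=\bE[\one_{\mathcal B}\one_{\mathcal B'}J],\qquad
J=\prod_{i,\nu}(1+\theta\epsilon_iw_\nu w'_\nu)\le\exp(\theta S\,w\cdot w').
\]
By Lemma \ref{lem:w}, $M^{-1}\sum_\nu(w_\nu w_\nu')^2\to1$ in probability. Since $\theta^2M\to0$, also $\max_\nu\theta|w_\nu w'_\nu|\to0$ in probability. Expanding the logarithm,
\[
\log J=\big(\theta\sqrt M\,S\big)\,\frac{w\cdot w'}{\sqrt M}-\frac a2+o_{\P}(1).
\]
The two factors on the right are independent. The second converges in distribution to $g'$ by Lyapunov's theorem. The first has mean $\sqrt{b_N}$ and variance $a_N(1-k/N)$, and by \eqref{eq:sizes} it converges in distribution to $\sqrt b+\sqrt a\,g$.

For uniform integrability, choose $p>1$ such that $t^2:=p^2(1+\varepsilon)$ satisfies $t^2a<1$. Integrating over $w'$ by Lemma \ref{lem:w}, and then using $\cosh x\le e^{x^2/2}$, we get
\begin{align*}
\bE[\one_{\mathcal B}J^p]&\le\bE\exp\big(t^2\theta^2MS^2/2\big)=\bE\exp\big(t\theta\sqrt M\,Sg\big)\\
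&\le\bE\exp\big(t\sqrt{b_N}\,g+t^2a_Ng^2/2\big).
\end{align*}
The last expression is bounded for large $N$. Therefore
\[
\|\widetilde\Lambda\|_2^2\longrightarrow e^{-a/2}\,\bE e^{(\sqrt b+\sqrt ag)g'}
=\frac{e^{-a/2}}{\sqrt{1-a}}\exp\Big(\frac b{2(1-a)}\Big)=e^V.\qedhere
\]
\end{proof}

\subsection{Cycles and paths}
Consider the complete bipartite graph between sites $i\le N$ and patterns $\nu\le M$. Call the sites $i\le k$ \emph{frozen}. A \emph{piece} is a subgraph of one of two kinds:
\begin{itemize}
\item a simple cycle containing no frozen site;
\item a simple path joining two distinct frozen sites and containing no other frozen site.
\end{itemize}
The length $\ell(\gamma)$ of a piece $\gamma$ is its number of pattern vertices. Its set of endpoints is $\partial\gamma$, which is empty for a cycle. Put
\[
\chi_\gamma=\theta^{\ell(\gamma)}\prod_{(i,\nu)\in\gamma}\xi_i^\nu\prod_{i\in\partial\gamma}\sigma_i .
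\]

Fix an integer $R\ge2$. From now on only pieces of length at most $R$ are used. If $b=0$ we discard all paths. If $a=0$ we discard all pieces containing a site that is not frozen. By \eqref{eq:sizes}, each of the three vertex classes (patterns, frozen sites, other sites) then has size tending to infinity or is not used.

Let $X$ be the sum of $\chi_\gamma$ over cycles, and $Y$ the sum over paths. In falling factorial notation, there are $(N-k)_\ell(M)_\ell/(2\ell)$ cycles of length $\ell\ge2$ and $(k)_2(N-k)_{\ell-1}(M)_\ell/2$ paths of length $\ell\ge1$. Distinct pieces give orthogonal variables, so \eqref{eq:ab} yields
\begin{equation}\label{eq:variances}
\|X\|_2^2\to t_R^2:=\sum_{\ell=2}^R\frac{a^\ell}{2\ell},\qquad
\|Y\|_2^2\to s_R^2:=\frac b2\sum_{\ell=1}^Ra^{\ell-1}.
\end{equation}
Put $V_R=t_R^2+s_R^2$. Then $V_R\to V$ and $s_R\to s$ as $R\to\infty$.

Let $P_0=1$, and let $P_p$ be the sum of $\chi_{\gamma_1}\cdots\chi_{\gamma_p}$ over ordered $p$-tuples of pairwise vertex-disjoint pieces. Then $\E_\pi P_p$ is the same sum over cycles only. Let $Y'$ be defined like $Y$, with the same patterns and an independent copy $\sigma'_{1:k}$ of the spins. Define Hermite polynomials by $\sum_pH_p(x;v)z^p/p!=\exp(zx-vz^2/2)$. The next lemma is proved in Appendix \ref{app}.

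\begin{lemma}\label{lem:wick}
The vector $(X,Y,Y')$ converges in distribution to a vector of independent centered Gaussians with variances $t_R^2,s_R^2,s_R^2$. For each $p$ we have $\|P_p\|_2^2\to p!\,V_R^p$, and
\[
\|P_p-H_p(X+Y;V_R)\|_2\to0,\qquad\|\E_\pi P_p-H_p(X;t_R^2)\|_2\to0 .
\]
\end{lemma}

\begin{lemma}\label{lem:approx}
For every $\delta>0$,
\[
\lim_{R\to\infty}\limsup_{N\to\infty}\P\big(|L_N-e^{Y-s_R^2/2}|>\delta\big)=0 .
\]
\end{lemma}

\begin{proof}
Fix $n$ and let $\Theta=\sum_{p\le n}P_p/p!$. This is the sum of $\chi_\Gamma=\prod_{\gamma\in\Gamma}\chi_\gamma$ over all sets $\Gamma$ of at most $n$ disjoint pieces. The $\chi_\Gamma$ are orthogonal, since $\Gamma$ is determined by its edges.

Let $m\le nR$ be the total length of $\Gamma$. Its patterns and its non-frozen sites have degree two, and its frozen sites are endpoints. Expanding the product in \eqref{eq:ratio} therefore gives
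\[
\E\E_\pi[\widetilde\Lambda\chi_\Gamma]=\theta^{2m}\,\bE[\one_{\mathcal B}w_1^2\cdots w_m^2]=(1+o(1))\|\chi_\Gamma\|_2^2,
\]
uniformly in $\Gamma$, by Lemma \ref{lem:w} and \eqref{eq:trunc}. Summing over $\Gamma$ and using Lemmas \ref{lem:second} and \ref{lem:wick}, we obtain
\[
\|\widetilde\Lambda-\Theta\|_2^2=\|\widetilde\Lambda\|_2^2-(1+o(1))\|\Theta\|_2^2\longrightarrow e^V-\sum_{p\le n}\frac{V_R^p}{p!}.
\]
The right side is arbitrarily small when $n$ and $R$ are large. Since $\E_\pi$ is a contraction in $L^1$ and $L^2$, this bound and \eqref{eq:trunc} also control $\E_\pi\Lambda-\E_\pi\Theta$.

By Lemma \ref{lem:wick}, $\Theta-e^{X+Y-V_R/2}$ converges in distribution to minus the tail $p>n$ of the Hermite series. That tail has second moment $\sum_{p>n}V_R^p/p!$. The same argument applies to $\E_\pi\Theta-e^{X-t_R^2/2}$. Letting $n\to\infty$, we see that both
\[
\Lambda-e^{X+Y-V_R/2}\qquad\text{and}\qquad\E_\pi\Lambda-e^{X-t_R^2/2}
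\]
tend to zero in probability as first $N\to\infty$ and then $R\to\infty$. The limiting variances of $X$ and $Y$ are at most $V$, so we may divide. The claim follows from \eqref{eq:ratio}.
\end{proof}

\subsection{Conclusion}\label{sec:conclusion}

\begin{proof}[Proof of Theorem \ref{thm:high}]
Let $b<\infty$. By Lemmas \ref{lem:wick} and \ref{lem:approx}, the pair $(\log L_N(\sigma_{1:k}),\log L_N(\sigma'_{1:k}))$ converges in distribution to two independent $\cN(-s^2/2,s^2)$ variables. Let $\varphi$ be bounded and continuous. Then the mean of $\E_\pi\varphi(\log L_N)$ tends to $\bE\varphi(sg-s^2/2)$, and its second moment tends to the square of this number. So it converges in probability, which is the last assertion. Taking $\varphi(x)=(1-e^x)^+$ in \eqref{eq:TV} gives
\[
d_N(k)\longrightarrow\bE\big(1-e^{sg-s^2/2}\big)^+=2\Phi(s/2)-1 .
\]

Let $b=\infty$. For $b'\in(0,\infty)$ put $k'=\lfloor\sqrt{b'N/a_N}\rfloor$. Then $k'\to\infty$, $k'\le k$ for large $N$, and $\theta^2Mk'^2\to b'$. Apply the first part to $k'$, use $d_N(k)\ge d_N(k')$, and let $b'\to\infty$.
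\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
By passing to subsequences we may assume that $a_N$, $b_N$ and $k/N$ have limits, and that $M$ is constant or tends to infinity. In the second case Theorem \ref{thm:high} applies. This case includes $k\sqrt M/N\to\infty$.

Let $M$ be constant and $k/N\to\rho$. Take the $\xi_i$ from one infinite sequence, so that $\widehat\Sigma\to I$ almost surely. Under $Q_N$, the density of $x=\sqrt Nu$ is proportional to
\[
\exp\Big(-\frac{\|x\|^2}{2\beta}+\sum_{i=1}^N\log\cosh\frac{x\cdot\xi_i}{\sqrt N}\Big)\le\exp\Big(-\frac{\|x\|^2}2\Big(\frac1\beta-\lambda\Big)\Big).
\]
By dominated convergence, the law of $x$ tends to $\cN(0,\tau^2I)$ in total variation.

If $\rho=0$, then $\sum_{i\le k}h_i^2\le kM\|x\|^2/N\to0$ in $Q_N$-probability, and \eqref{eq:mix} gives $d_N(k)\to0$. If $\rho>0$, then given $x$ the statistic $k^{-1/2}\sum_{i\le k}\sigma_i\xi_i^1$ is asymptotically $\cN(\sqrt\rho\,x_1,1)$. Its limit law is therefore $\cN(0,1+\rho\tau^2)$ under $\mu_N$, and $\cN(0,1)$ under $\pi^{\otimes k}$. Hence $\liminf d_N(k)>0$ almost surely.
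\end{proof}

\section{The mixing measure near $\beta=1$}

In this section and the next we assume the hypotheses of Theorem \ref{thm:crit}, take $N$ large, and put $q=1-\kappa$. For quantities involving samples from $Q_N$, convergence in probability refers to the measure $\E\langle\cdot\rangle$.

Let $y=\alpha^{-1/4}u$, and write $Q$ for its law under $Q_N$. The density of $Q$ is $\cZ^{-1}e^{MF(y)}$, where
\begin{equation}\label{eq:F}
F(y)=\frac12y^\top(W-\kappa_NI)y-U(y),\qquad U(y)=\frac1M\sum_{i=1}^N\omega(\alpha^{1/4}y\cdot\xi_i).
\end{equation}
The aim of the section is the following result.

\begin{proposition}\label{prop:overlap}
In probability, $\|y\|^2\to1+q$ and $|y^1\cdot y^2|\to q$. Moreover, $(y^1\cdot y^2)(y^1\cdot y^3)(y^2\cdot y^3)>0$ with probability tending to one.
\end{proposition}

Let $A$ be a positive definite matrix, possibly depending on the patterns. Jensen's inequality under $\cN(0,A/M)$, together with $\omega(x)\le x^4/12$, gives
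\begin{equation}\label{eq:var}
\frac{\log\cZ}M\ge\frac12\log\frac{2\pi e}M+\frac{\tr[\log A+(W-\kappa_NI)A]}{2M}-\frac1{4N}\sum_{i=1}^N\Big(\frac{\xi_i^\top A\xi_i}M\Big)^2 .
\end{equation}

\subsection{A priori bounds}

\begin{lemma}\label{lem:apriori}
$\E\langle e^{\|y\|^2}\rangle\le C$ and $\E\langle U(y)\rangle\le C$.
\end{lemma}

\begin{proof}
By \eqref{eq:var} with $A=I$ and $\kappa_N\le1$, the density of $Q$ with respect to $\cN(0,I/M)$ is at most
\begin{equation}\label{eq:dens}
\exp\big(M[\tfrac14+\tfrac12\|y\|^2+F(y)]\big).
\end{equation}
Put $t=\|u\|^2$. The function $x\mapsto\log\cosh\sqrt x$ is increasing and concave, and $\beta\le1$. Hence $MF(y)\le N\psi(t)$, where $\psi(t)=-t/2+\log\cosh\sqrt{\lambda t}$.

Let $\delta=\lambda-1+\sqrt\alpha$. We claim that $\psi(t)\le-2\sqrt\alpha\,t$ for $t\ge C_0\delta$, with an absolute constant $C_0\ge\max(1,2/c_0)$. If $\delta\le c_0/2$, then \eqref{eq:omega} gives
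\[
\psi(t)\le t\big[\tfrac12(\lambda-1)-c_0\min(t,1)\big]\le t\big[\tfrac12(\lambda-1)-2\delta\big]\le-2\sqrt\alpha\,t .
\]
If $\delta>c_0/2$ and $C_0$ is large enough, then $t\ge16\lambda$. So $\psi(t)\le-t/2+\sqrt{\lambda t}\le-t/4$, and the claim follows since $\alpha\to0$.

Thus $F(y)\le-2\|y\|^2$ for $\|y\|^2\ge C_0(1+\|W\|)$. In that region \eqref{eq:dens} is at most $e^{-\|y\|^2}$. Consequently
\[
\langle e^{\|y\|^2}\rangle\le e^{C_0(1+\|W\|)}+1,
\]
and the first bound follows from Lemma \ref{lem:RMT}(3). The relative entropy of $Q$ with respect to $\cN(0,I/M)$ is nonnegative. By \eqref{eq:dens} this gives $\langle U\rangle\le\frac14+\frac12(1+\|W\|)\langle\|y\|^2\rangle$, which proves the second bound.
\end{proof}

Write $h=(h_1,\dots,h_N)$. We record a consequence of the lemma: for any two replica indices $j,l$, equal or not,
\begin{equation}\label{eq:gram}
\frac{h^j\cdot h^l}{N\sqrt\alpha}-y^j\cdot y^l\to0\ \text{ in probability},\qquad
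\frac{|h^j\cdot h^l|}{N\sqrt\alpha}\le\lambda\|y^j\|\|y^l\| .
\end{equation}
Indeed, put $x_i=u\cdot\xi_i$. Then $|h_i|\le|x_i|$, and $x^j\cdot x^l/(N\sqrt\alpha)=(y^j)^\top\widehat\Sigma y^l$ with $\|\widehat\Sigma-I\|\to0$ in probability. Also $\|x-h\|^2/(N\sqrt\alpha)\le C\sqrt\alpha\,U(y)$ by \eqref{eq:omega}.

Next we show that no single pattern carries a positive fraction of the norm of $y$.

\begin{lemma}\label{lem:deloc}
$\|y\|_\infty\to0$ in probability.
\end{lemma}

\begin{proof}
Fix $K,\varepsilon>0$ and write $y=(t,z)\in\R\times\R^{M-1}$. The addition formula for $\cosh$ gives
\[
e^{MF(t,z)}=e^{MF(0,z)}\,p(t)\prod_{i=1}^N\big(1+\xi_i^1\,\bar h_i\tanh(\alpha^{1/4}t)\big).
\]
Here $p(t)=\exp(-M\kappa_Nt^2/2-N\omega(\alpha^{1/4}t))$, and $\bar h_i$ is the value of $h_i$ at $y=(0,z)$. Neither $F(0,z)$ nor $\bar h_i$ depends on the first pattern $(\xi_i^1)_{i\le N}$. In particular, the product has mean one over that pattern.

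Suppose $\lambda\le2$, $\|z\|^2\le K$ and $|t|\le M^{-1/2}$. Then $p(t)\ge e^{-1}$. The arithmetic mean of the products at $t$ and $-t$ is at least their geometric mean, which is
\[
\prod_i\big(1-\bar h_i^2\tanh^2(\alpha^{1/4}t)\big)^{1/2}\ge\exp\Big(-\sqrt\alpha\,t^2\sum_i\bar h_i^2\Big)\ge e^{-2K}.
\]
So on $\{\lambda\le2\}$ we have
\[
\cZ\ge e^{-1-2K}M^{-1/2}\int_{\|z\|^2\le K}e^{MF(0,z)}\,dz .
\]
Insert this lower bound, and then average the numerator over the first pattern. Using \eqref{eq:omega}, we get
\[
\E\big[\one_{\{\lambda\le2\}}Q(\|y\|^2\le K,\ |y_1|>\varepsilon)\big]
\le C_K\sqrt M\int_{\varepsilon<|t|\le\sqrt K}p(t)\,dt\le C'_K\sqrt M\,e^{-c_0\varepsilon^4M}.
\]
Sum over the $M$ coordinates and let $N\to\infty$. Then let $K\to\infty$, using Lemma \ref{lem:apriori}.
\end{proof}

\subsection{Comparison with a Gaussian measure}
Choose deterministic $\varepsilon_N\to0$ such that $\|y\|_\infty\le\varepsilon_N$ with probability tending to one. Put
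\[
\mathcal D_K=\{y:\|y\|^2\le K,\ \|y\|_\infty\le\varepsilon_N\}.
\]
For $\eta\in(0,1)$ let $B=(2+\eta)I-W$ and $G_\eta=\cN(0,B^{-1}/M)$. We work on the event that all eigenvalues of $W$ are below $2+\eta/2$. Its probability tends to one by Lemma \ref{lem:RMT}(2).

\begin{lemma}\label{lem:compare}
Fix $K$ and $\eta$. With probability tending to one, for all $y\in\mathcal D_K$,
\[
\frac{dQ}{dG_\eta}(y)\le\exp\Big(M\Big[(K+2)\eta-\tfrac14\big(\|y\|^2-1-q\big)^2\Big]\Big).
\]
\end{lemma}

\begin{proof}
Put $r=1+q=2-\kappa$. Error terms $o_\P(1)$ depend only on the patterns.

\smallskip
\noindent\textit{a) The quartic term.} We show that
\begin{equation}\label{eq:quartic}
\inf_{y\in\mathcal D_K}\big(U(y)-\tfrac14\|y\|^4\big)\ge-o_\P(1).
\end{equation}
Fix $T>0$ and let $\psi_T(x)=\min(x^4,T^4)/12$. Since $\omega(x)\sim x^4/12$ and $\omega$ increases in $|x|$, we have, uniformly in $y$,
\[
U(y)\ge(1-o(1))U_T(y),\qquad U_T(y)=\frac1N\sum_{i=1}^N\psi_T(y\cdot\xi_i).
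\]
For $y\in\mathcal D_K$,
\[
\E U_T(y)\ge\frac1{12}\Big(\E(y\cdot\xi_1)^4-\frac{\E(y\cdot\xi_1)^6}{T^2}\Big)
\ge\frac{\|y\|^4}4-\frac{K\varepsilon_N^2}6-\frac{15K^3}{12T^2}.
\]
The function $U_T$ is Lipschitz with constant $T^3\sqrt\lambda$. For fixed $\delta>0$, the set $\mathcal D_K$ has a $\delta$-net with at most $(1+2\sqrt K/\delta)^M=e^{o(N)}$ points. At each of them, Hoeffding's inequality gives $U_T\ge\E U_T-\delta$ except with probability $e^{-2\delta^2N/T^8}$. Letting $N\to\infty$, $\delta\to0$ and $T\to\infty$, in this order, proves \eqref{eq:quartic}.

Since $\frac r2x-\frac14x^2=\frac14r^2-\frac14(x-r)^2$, it follows that on $\mathcal D_K$
\begin{equation}\label{eq:upper}
F(y)\le-\frac12y^\top By+\frac{r^2}4-\frac14(\|y\|^2-r)^2+\frac{K\eta}2+o_\P(1).
\end{equation}

\smallskip
\noindent\textit{b) The normalizing constant.} Choose a bounded continuous function $f>0$ on $\R$ such that
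\[
f(x)=\frac1{2+\eta-x}+\phi(x)\quad\text{for }x\le2+\frac\eta2,\qquad\int f\,d\varrho=r,
\]
where $\phi\ge0$ vanishes on $(-\infty,2-\eta]$. This is possible because $\int(2+\eta-x)^{-1}\varrho(dx)<1\le r$. We have $\int\phi\,d\varrho\le2$, and so
\[
\int(x-\kappa)f(x)\,\varrho(dx)=r^2-\int(2-x)f(x)\,\varrho(dx)\ge r^2-1-2\eta .
\]

We apply \eqref{eq:var} with $A=f(W)$. To evaluate its last term, let $W'=W-\xi_1\xi_1^\top/\sqrt{MN}$. This matrix is independent of $\xi_1$, and $\|W-W'\|=\sqrt\alpha$. As $\|W\|$ is tight, polynomial approximation of $f$ gives $\|f(W)-f(W')\|\to0$ in probability. Given $W'$, the variable $\xi_1^\top f(W')\xi_1/M$ has mean $\tr f(W')/M$ and variance at most $2\|f\|_\infty^2/M$. By Lemma \ref{lem:RMT}(1), the bounded variable $\xi_1^\top A\xi_1/M$ therefore tends to $r$ in probability. By exchangeability of the sites, the last term of \eqref{eq:var} tends to $-r^2/4$.

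Finally $\tr\log A\ge-\log\det B$. Altogether,
\[
\frac{\log\cZ}M\ge\frac1M\log\int_{\R^M}e^{-My^\top By/2}\,dy+\frac{r^2}4-\eta-o_\P(1).
\]
Combining this with \eqref{eq:upper} proves the lemma.
\end{proof}

\subsection{The overlap}

\begin{proof}[Proof of Proposition \ref{prop:overlap}]
\textit{a) The norm and an upper bound on the overlap.}
Fix $\varepsilon>0$. Choose $\delta>0$ with $\int_{x\le2-\delta}(2-x)^{-1}\varrho(dx)>1-\varepsilon$. Let $\Pi$ be the spectral projection of $W$ onto $(-\infty,2-\delta]$. For each small enough $\eta$, Lemma \ref{lem:RMT}(1) shows that $\int\|\Pi y\|^2\,dG_\eta\ge1-\varepsilon$ with probability tending to one.

Under $G_\eta$, the covariance matrix of $\Pi y$ has norm at most $1/(\delta M)$. By Bernstein's inequality, the events
\[
\{\|\Pi y^1\|^2<1-2\varepsilon\},\qquad\{|\Pi y^1\cdot\Pi y^2|>\varepsilon\}
\]
have $G_\eta^{\otimes2}$-probability at most $2e^{-c_1M}$. Here $c_1>0$ depends on $\varepsilon$ and $\delta$, but not on $\eta$.

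Given $K$, take $\eta$ so small that $2(K+2)\eta<\min(c_1,\varepsilon^2/4)$. By Lemma \ref{lem:compare}, the intersections of these two events with $\mathcal D_K^2$ have vanishing probability under $Q^{\otimes2}$. So does the part of $\mathcal D_K$ where $|\|y\|^2-1-q|>\varepsilon$. Now let $K\to\infty$, using Lemmas \ref{lem:apriori} and \ref{lem:deloc}.

This proves $\|y\|^2\to1+q$. It also shows that, with probability tending to one, the vectors $z^j=y^j-\Pi y^j$ satisfy
\begin{equation}\label{eq:z}
\|z^j\|^2\le q+3\varepsilon,\qquad|y^j\cdot y^l-z^j\cdot z^l|\le\varepsilon\qquad(1\le j\ne l\le3).
\end{equation}
In particular $|y^1\cdot y^2|\le q+4\varepsilon$ with probability tending to one.

\smallskip
\noindent\textit{b) Integration by parts in the patterns.}
Given $\sigma$, the vector $u$ is Gaussian with mean $\frac\beta N\sum_i\sigma_i\xi_i$ and covariance $\frac\beta NI$. Hence
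\begin{equation}\label{eq:energy}
\sum_{i,\nu}\xi_i^\nu\langle\sigma_iu_\nu\rangle=\frac N\beta\langle\|u\|^2\rangle-M .
\end{equation}
Fix $i,\nu$. Let $\langle\cdot\rangle_t$ be defined by \eqref{eq:joint} with $\xi_i^\nu$ replaced by $t\in[-1,1]$, and put $\varphi(t)=\langle\sigma_iu_\nu\rangle_t$. Then $\varphi'(t)=\langle u_\nu^2\rangle_t-\langle\sigma_iu_\nu\rangle_t^2$, and $\varphi'''(t)$ is the fourth cumulant of $\sigma_iu_\nu$. The measure $\langle\cdot\rangle_t$ is $\langle\cdot\rangle$ tilted by a factor between $e^{-2\|u\|}$ and $e^{2\|u\|}$. Thus
\[
|\varphi'''(t)|\le C\langle u_\nu^4\rangle_t\le C\langle u_\nu^4e^{2\|u\|}\rangle\langle e^{2\|u\|}\rangle .
\]
The average of $\xi_i^\nu\varphi(\xi_i^\nu)$ over the sign $\xi_i^\nu$ is $\frac12\int_{-1}^1\varphi'$. By the trapezoidal rule, this differs from the average of $\varphi'(\xi_i^\nu)$ by at most $\sup|\varphi'''|$.

Now sum over $i$ and $\nu$, and note that $\sum_{i,\nu}\langle\sigma_iu_\nu\rangle^2=\langle(h^1\cdot h^2)(u^1\cdot u^2)\rangle$. Comparing with \eqref{eq:energy} and dividing by $M$ gives
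\[
\E\Big\langle\frac{h^1\cdot h^2}{N\sqrt\alpha}\;y^1\cdot y^2\Big\rangle
=1-\kappa_N\E\langle\|y\|^2\rangle+O\Big(\E\big\langle\|y^1\|_\infty^2\|y^1\|^2e^{2\|y^1\|+2\|y^2\|}\big\rangle\Big).
\]
All the variables here are uniformly integrable, by Lemmas \ref{lem:RMT}(3) and \ref{lem:apriori} and by \eqref{eq:gram}. The error term vanishes by Lemma \ref{lem:deloc}. Using \eqref{eq:gram} and part a), we obtain
\[
\E\langle(y^1\cdot y^2)^2\rangle\longrightarrow1-\kappa(2-\kappa)=q^2 .
\]
By part a), the positive part of $(y^1\cdot y^2)^2-q^2$ tends to zero in $L^1$. Since the mean tends to zero, so does the negative part. Therefore $|y^1\cdot y^2|\to q$ in probability.

\smallskip
\noindent\textit{c) The signs.}
Take $\varepsilon<q/7$. With probability tending to one, \eqref{eq:z} holds and $|y^j\cdot y^l|\ge q-\varepsilon$ for $j\neq l$. Suppose that on this event the product of the three overlaps is negative. After changing the signs of some of the vectors, all three overlaps are negative. Then
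\[
0\le\|z^1+z^2+z^3\|^2\le3(q+3\varepsilon)-6(q-2\varepsilon)<0,
\]
which is impossible.
\end{proof}

\section{Proof of Theorem \ref{thm:crit}}

\begin{proof}[Proof of Theorem \ref{thm:crit}]
Let first $c<\infty$. Fix $n$ and take independent samples $u^1,\dots,u^n$ from $Q_N$. Put
\[
\Gamma_{jl}=\sum_{i\le k}h_i^jh_i^l,\qquad\epsilon_j=\operatorname{sign}(y^1\cdot y^j).
\]
Then $\epsilon_1=1$. Since $Q_N$ is symmetric and has a density, $\epsilon_2,\dots,\epsilon_n$ are independent uniform signs.

\smallskip
\noindent\textit{a) The Gram matrix of the local means.}
Under $\E\langle\cdot\rangle$, the vectors $(h_i^1,\dots,h_i^n)$, $i\le N$, are exchangeable. Given their unordered collection, the first $k$ of them form a uniform sample without replacement. So $\Gamma_{jl}$ has conditional mean $\frac kNh^j\cdot h^l$. By \eqref{eq:omega}, its conditional variance is at most
\[
\frac kN\sum_{i\le N}(h_i^jh_i^l)^2\le Ck\alpha\big(U(y^j)+U(y^l)\big).
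\]
This tends to zero in $L^1$, by Lemma \ref{lem:apriori} and $k\alpha\to0$. In the same way $\E\langle\sum_{i\le k}h_i^4\rangle\le Ck\alpha\to0$. With \eqref{eq:gram} and Proposition \ref{prop:overlap}, we conclude that in probability
\begin{equation}\label{eq:Gamma}
\Gamma_{jl}-c\big(q\epsilon_j\epsilon_l+\one_{\{j=l\}}\big)\to0,\qquad\max_{i\le k}|h_i^j|\to0 .
\end{equation}

\smallskip
\noindent\textit{b) Reduction to a finite mixture.}
Let $L^{(n)}=\frac1n\sum_{j\le n}L_{u^j}$ and $K=c(1+q)+1$. Split $L_u$ according to whether $\sum_{i\le k}h_i^2\le K$. On the first part use the variance bound in \eqref{eq:mix}, and on the second use $\E_\pi L_u=1$. This gives
\begin{equation}\label{eq:sampling}
\E\big\langle\E_\pi|L_N-L^{(n)}|\big\rangle\le\frac{e^{K/2}}{\sqrt n}+2\,\E\langle\one_{\{\Gamma_{11}>K\}}\rangle=\frac{e^{K/2}}{\sqrt n}+o(1).
\end{equation}

\smallskip
\noindent\textit{c) The limit.}
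By \eqref{eq:Gamma}, uniformly in $\sigma_{1:k}$,
\[
\log L_{u^j}=\sum_{i\le k}\sigma_ih_i^j-\frac12\Gamma_{jj}+o_\P(1).
\]
Condition on the patterns and on $u^1,\dots,u^n$, and apply Lindeberg's theorem to the $n$ sums on the right. Their covariance matrix is $\Gamma$. By \eqref{eq:Gamma} it follows that
\[
\E_\pi(1-L^{(n)})^+-\bE(1-\mathcal L_n)^+\to0\quad\text{in probability},
\]
where $\bE$ now integrates over $g_0,\dots,g_n$ and
\[
\mathcal L_n=\frac1n\sum_{j=1}^n\exp\Big(\epsilon_j\sqrt{cq}\,g_0+\sqrt c\,g_j-\frac{c(1+q)}2\Big).
\]
Given $g_0$, the terms with $j\ge2$ are independent, with mean
\[
\mathcal L=e^{-cq/2}\cosh(\sqrt{cq}\,g_0).
\]
Their second moments are finite. Averaged over the signs and the Gaussians, $|\mathcal L_n-\mathcal L|$ is therefore at most $C/\sqrt n$, with $C$ depending only on $c$.

The variable $\mathcal L$ is the density of $\frac12\cN(\sqrt{cq},1)+\frac12\cN(-\sqrt{cq},1)$ with respect to $\cN(0,1)$, evaluated at $g_0$. So $\bE(1-\mathcal L)^+=D(cq)$. Together with \eqref{eq:TV} and \eqref{eq:sampling}, this yields
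\[
\limsup_{N\to\infty}\E\,|d_N(k)-D(cq)|\le\frac C{\sqrt n}.
\]
Letting $n\to\infty$ proves the theorem for $c<\infty$.

If $c=\infty$, apply this to $k'=\lfloor c'\sqrt{N/M}\rfloor$, use $d_N(k)\ge d_N(k')$, and let $c'\to\infty$. The final assertion of the theorem follows by passing to subsequences along which $k\sqrt{M/N}$ has a limit in $[0,\infty]$.
\end{proof}

\appendix

\section{Moments of cycle and path sums}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:wick}]
Consider a mixed moment of $X,Y,Y',P_p$ and $\E_\pi P_p$. It is a sum of expectations of products $\chi_{\gamma_1}\cdots\chi_{\gamma_n}$, in which each path carries either the spins $\sigma$ or the spins $\sigma'$. Call the positions coming from one factor $P_p$ or $\E_\pi P_p$ a \emph{block}. Pieces in the same block are required to be vertex-disjoint.

Such an expectation equals $\prod_j\theta^{\ell(\gamma_j)}$ if every edge and every variable $\sigma_i,\sigma_i'$ occurs an even number of times. Otherwise it is zero. For a vertex $x$ of $\bigcup_j\gamma_j$, let $d(x)$ be the number of indices $j$ with $x\in\gamma_j$. In a nonzero term, $d(x)\ge2$ for every $x$.

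Let $N_x\in\{M,k,N-k\}$ be the size of the class of $x$. By \eqref{eq:ab}, the quantity $\theta^{\ell}\prod_{x\in\gamma}N_x^{1/2}$ is at most $a_N^{\ell/2}$ for a cycle $\gamma$ of length $\ell$. For a path it is at most $b_N^{1/2}a_N^{(\ell-1)/2}$. Hence
\[
\theta^{\ell(\gamma)}\le C\prod_{x\in\gamma}N_x^{-1/2}.
\]
Up to relabelling the vertices within their classes, the number of tuples is bounded in terms of $n$ and $R$. All relabellings of a given tuple together contribute at most
\[
C^n\prod_xN_x^{1-d(x)/2}.
\]
Every class that is used has size tending to infinity. So the tuples with $d(x)\ge3$ for some $x$ contribute $o(1)$.

Now take a nonzero term with $d(x)=2$ for all $x$. An edge of $\gamma_j$ belongs to exactly one other piece $\gamma_l$. An adjacent edge of $\gamma_j$ shares with it a vertex that lies only in $\gamma_j$ and $\gamma_l$, so that edge belongs to $\gamma_l$ as well. By connectedness $\gamma_j\subset\gamma_l$, and by symmetry $\gamma_j=\gamma_l$. If this piece is a path, its two copies carry the same spins, since its endpoints lie in no other piece.

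The tuple thus consists of $n/2$ disjoint pieces, each occurring twice, and the two occurrences are not in the same block. Dropping the requirement that these $n/2$ pieces be disjoint only adds tuples with $d(x)\ge4$ for some $x$. This changes the sum by $o(1)$.

The moment therefore converges to a sum over the perfect matchings of $\{1,\dots,n\}$ that have no pair inside a block. Each matching contributes the product of the limiting covariances given by \eqref{eq:variances}. This is the diagram formula for moments of Gaussian variables and their Wick powers \cite[Theorem 3.12]{Jan97}. Consequently all mixed moments of $(X,Y,Y',P_p,\E_\pi P_p)$ converge to those of
\[
\big(t_Rg_1,\ s_Rg_2,\ s_Rg_3,\ H_p(t_Rg_1+s_Rg_2;V_R),\ H_p(t_Rg_1;t_R^2)\big).
\]
Convergence in distribution of $(X,Y,Y')$ follows by the method of moments. The other three assertions concern expectations of polynomials in these five variables, so they follow as well.
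\end{proof}

\begin{thebibliography}{99}

\bibitem{ALR} M.~Aizenman, J.~L. Lebowitz and D.~Ruelle, Some rigorous results on the Sherrington--Kirkpatrick spin glass model, \emph{Comm. Math. Phys.} 112 (1987), 3--20.

\bibitem{AGS} D.~J. Amit, H.~Gutfreund and H.~Sompolinsky, Statistical mechanics of neural networks near saturation, \emph{Ann. Physics} 173 (1987), 30--67.

\bibitem{AL} M.~Arnese and D.~Lacker, Approximate independence of typical marginals of high-dimensional probability measures, arXiv:2611.07460 (2026).

\bibitem{BY} Z.~D. Bai and Y.~Q. Yin, Convergence to the semicircle law, \emph{Ann. Probab.} 16 (1988), 863--875.

\bibitem{BM} D.~Banerjee and Z.~Ma, Asymptotic normality and analysis of variance of log-likelihood ratios in spiked random matrix models, preprint (2018).

\bibitem{BAZ} G.~Ben Arous and O.~Zeitouni, Increasing propagation of chaos for mean field models, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 35 (1999), 85--102.

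\bibitem{CP} B.~B. Chen and G.~M. Pan, Convergence of the largest eigenvalue of normalized sample covariance matrices when $p$ and $n$ both tend to infinity with their ratio converging to zero, \emph{Bernoulli} 18 (2012), 1405--1420.

\bibitem{DW} P.~S. Dey and Q.~Wu, Mean field spin glass models under weak external field, \emph{Comm. Math. Phys.} 402 (2023), 1205--1258.

\bibitem{GLS} N.~Gantert, M.~L\"owe and K.~Schnappinger, When does propagation of chaos in the critical Curie--Weiss model stop?, arXiv:2609.02464 (2026).

\bibitem{GMP} G.~Genovese, D.~Mikulincer and A.~Piana, Functional inequalities for spin systems via the Hubbard--Stratonovich transformation, arXiv:2612.32699 (2026).

\bibitem{Hop} J.~J. Hopfield, Neural networks and physical systems with emergent collective computational abilities, \emph{Proc. Natl. Acad. Sci. USA} 79 (1982), 2554--2558.

\bibitem{JKLM} J.~Jalowy, Z.~Kabluchko, M.~L\"owe and A.~Marynych, When does the chaos in the Curie--Weiss model stop to propagate?, \emph{Electron. J. Probab.} 28 (2023), 1--17.

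\bibitem{Jan95} S.~Janson, Random regular graphs: asymptotic distributions and contiguity, \emph{Combin. Probab. Comput.} 4 (1995), 369--405.

\bibitem{Jan97} S.~Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.

\bibitem{Kac} M.~Kac, Foundations of kinetic theory, \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.}, vol.~III (1956), 171--197.

\bibitem{KTJ} J.~M. Kosterlitz, D.~J. Thouless and R.~C. Jones, Spherical model of a spin-glass, \emph{Phys. Rev. Lett.} 36 (1976), 1217--1220.

\bibitem{Lowe} M.~L\"owe, High-temperature increasing propagation of chaos and its breakdown for the Hopfield model, arXiv:2602.12190 (2026).

\bibitem{PF} L.~A. Pastur and A.~L. Figotin, Exactly soluble model of a spin glass, \emph{Sov. J. Low Temp. Phys.} 3 (1977), 378--383.

\bibitem{PWBM} A.~Perry, A.~S. Wein, A.~S. Bandeira and A.~Moitra, Optimality and sub-optimality of PCA I: spiked random matrix models, \emph{Ann. Statist.} 46 (2018), 2416--2451.

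\bibitem{ST} E.~Scacciatelli and B.~Tirozzi, Fluctuation of the free energy in the Hopfield model, \emph{J. Stat. Phys.} 67 (1992), 981--1008.

\bibitem{Tal98} M.~Talagrand, Rigorous results for the Hopfield model with many patterns, \emph{Probab. Theory Related Fields} 110 (1998), 177--276.

\bibitem{Tal01} M.~Talagrand, On the Hopfield model at the critical temperature, \emph{Probab. Theory Related Fields} 121 (2001), 237--268.

\bibitem{Ver} R.~Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
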